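\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newenvironment{pf}%
  {\par\addvspace{3pt}\textit{Proof:}\ \ignorespaces}%
  {\hfill$\blacksquare$\par\addvspace{3pt}}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\relu}[1]{\left[#1\right]_{+}}
\newcommand{\uts}{u^{\mathrm{ts}}_{S}}
\newcommand{\xts}{x^{\mathrm{ts}}_{S}}
\DeclareMathOperator{\arsinh}{arsinh}

\title{\LARGE Excess energy as a distance: a short proof of asymptotic\\
optimality of layered control in scalar bistable systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper gives a short proof of a theorem of de Oliveira on minimum-energy barrier crossing, with a fixed positive margin, in scalar $C^1$ double wells with a hyperbolic barrier. The theorem concerns a layered controller that translates the plant into a unit-rate linear model and optimizes there. It states that this controller is optimal at a finite horizon exactly when the drift is linear on the crossed interval, and that it always recovers the optimal energy and feedback as the horizon grows. By completing one square, we show that the excess energy of an input ending at the target is half its least squared distance to a one-parameter family of feedbacks. The layered input is a feedback from this family with a state-dependent parameter. The distance is therefore zero exactly when that parameter is constant, and it tends to zero because the parameter does so fast enough. The proof needs no compactness argument, no maximum principle, and no limit of value functions. The same formula also improves the known bound on the rate of convergence.
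\end{abstract}

\section{Introduction}\label{sec:intro}

Bistable dynamics are a standard model of choice in neural circuits~\cite{wang}. Each alternative is an attractor, and reversing a choice means pushing the state over the unstable equilibrium between them. When the push is charged by its energy, simple control laws emerge. Near a linearized saddle, rectified linear feedback arises in the free-horizon limit of deterministic transfer~\cite{behera} and in the small-noise limit of stochastic reach--avoid control~\cite{sagodi}. For a nonlinear scalar plant $\dot x=f(x)+u$, however, the free-horizon law contains the whole drift $f$~\cite{behera,oliveira}.

De Oliveira~\cite{oliveira} recently showed how to keep the drift out of the decision. A rescaling of input and time, of the kind studied in~\cite{sampei}, turns every scalar double well into one linear model between its wells. A \emph{layered} controller solves the crossing problem for that model and translates the answer back. The main result of~\cite{oliveira}, stated there as Theorems~4 and~5, determines when this controller is optimal at a finite horizon and shows that it is always optimal in the limit.

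The proof in~\cite{oliveira}, the only one we know of, first obtains a minimizer from weak compactness and the Arzel\`a--Ascoli theorem. It removes the state constraint by deleting loops from trajectories, applies the Pontryagin maximum principle, and analyzes the multiplier and the branches of the costate. It then computes the optimal cost and its limit, computes the layered cost, and compares the latter with that limit through an improper integral. Here we ask: \emph{can the difference between the two costs be read off directly?}

We show that it can. One completion of the square solves both the physical problem and the model problem, and writes the excess energy as a least-squares distance to a family of feedbacks (Theorem~\ref{thm:square}). The equality case and the vanishing of the excess energy then take a few lines each, and we obtain the full result of~\cite{oliveira} with no added hypothesis (Theorems~\ref{thm:finite} and~\ref{thm:limit}). As a by-product, the bound $O(e^{-S})$ obtained in~\cite{oliveira} for the excess energy at model horizon $S$ improves to $o(e^{-S})$, and to $O(Se^{-2S})$ when $f'$ is Lipschitz (Corollary~\ref{cor:rate}).

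The ingredients have earlier sources. Completing the square against an exact differential is the classical method of Weierstrass and Hilbert, now called calibration (see~\cite{helein}). Its zero-energy case is the usual computation of the quasipotential of a gradient system~\cite[Ch.~4]{fw}. The constant-energy extremals of the scalar problem, with their travel times and actions, appear in work on noise-induced transitions~\cite{soskin}. From~\cite{oliveira} we take the elementary facts \eqref{eq:close} and Lemma~\ref{lem:time}, and the observation that the optimal and layered laws differ only by a factor under a square root. Our contribution is to apply the calibration to the whole family at once and to deduce the theorem from the resulting distance formula. No result of these papers is assumed below.

\section{Theoretical framework}\label{sec:framework}

Consider the plant
\begin{equation}\label{eq:plant}
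  \dot x=f(x)+u,\qquad f\in C^1(\Real;\Real),\qquad f(0)=0 .
\end{equation}
The barrier is placed at the origin, so $x$ is the barrier coordinate $\varphi$ of~\cite{oliveira}. The \emph{transport rate} is the continuous function
\[
  a(x):=f(x)/x\quad(x\ne0),\qquad a(0):=f'(0)=:\lambda .
\]
Our standing assumption is that, for a bounded open interval $U\ni0$,
\begin{equation}\label{eq:abounds}
  0<a_-:=\min_{\overline U}a\ \le\ a_+:=\max_{\overline U}a .
\end{equation}

This covers the \emph{double wells} of~\cite{oliveira}. There, $f$ has exactly three zeros in an open interval: two asymptotically stable ones $x_1<x_2$, and a hyperbolic unstable one at $0$. Two stable zeros cannot be adjacent, so $x_1<0<x_2$. Since $a(0)>0$ and $a$ has no zero in $(x_1,x_2)$, condition \eqref{eq:abounds} holds whenever $\overline U\subset(x_1,x_2)$, which is the choice made in~\cite{oliveira}. The condition also holds for the linear drift $f(x)=x$, so plant and model can be treated together.

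Throughout, we fix an initial state $x_0>0$ and a margin $\varepsilon>0$ with $x_0,-\varepsilon\in U$, and write
\[
  K:=[-\varepsilon,x_0],\quad L:=x_0+\varepsilon,\quad \relu{z}:=\max\{z,0\}.
\]

\section{The crossing problem}\label{sec:ocp}

\subsection{Problem statement}

Given $\tau>0$, call $u\in L^2(0,\tau)$ \emph{feasible} if the trajectory of \eqref{eq:plant} from $x_0$ stays in $\overline U$ and satisfies $x(\tau)\le-\varepsilon$. Inputs that agree almost everywhere are identified. The crossing problem is
\begin{equation}\label{eq:ocp}
  V_\tau:=\inf_{u\text{ feasible}}J_\tau(u),\qquad
  J_\tau(u):=\tfrac12\int_0^\tau u^2\,\dd t .
\end{equation}
This value is denoted $V^\varepsilon_\tau(x_0)$ in~\cite{oliveira}.

\subsection{A family of feedbacks}

For $m\ge0$ define
\begin{equation}\label{eq:k}
  k_m(x):=-f(x)-\sqrt{f(x)^2+m^2}\ \le\ 0 ,
\end{equation}
which is the law $u_\mu$ of~\cite{oliveira} with $\mu=m^2/2$. At each $x$, the value $k_m(x)$ is strictly decreasing in $m$. Moreover, since $|f|\le\sqrt{f^2+m^2}\le|f|+m$,
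\begin{equation}\label{eq:close}
  k_0=-2\relu{f},\qquad |k_m-k_0|\le m\quad\text{on }\Real .
\end{equation}
For $m>0$ the closed loop $\dot x=-\sqrt{f(x)^2+m^2}$ has a $C^1$ right-hand side. Its unique solution from $x_0$ decreases through $K$ and reaches $-\varepsilon$ at time
\[
  T(m):=\int_K\frac{\dd x}{\sqrt{f(x)^2+m^2}} .
\]

\begin{lemma}[Matching the horizon]\label{lem:time}
For each $\tau>0$ there is exactly one $m_\tau>0$ with $T(m_\tau)=\tau$. It is continuous and strictly decreasing in $\tau$, and $m_\tau\le L/\tau$.
\end{lemma}

\begin{pf}
The function $T$ is continuous and strictly decreasing, and $T(m)\le L/m$. As $m\downarrow0$, monotone convergence gives $T(m)\to\int_K\dd x/|f|$, which is infinite because $|f(x)|\le a_+|x|$ on $K$.
\end{pf}

\subsection{Solution by completing the square}

The next result is the only optimality argument in the paper.

\begin{theorem}[Excess energy as a distance]\label{thm:square}
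Let $\tau>0$. The feedback $k_{m_\tau}$ generates the unique minimizer of \eqref{eq:ocp}. This remains true if the constraint $x\in\overline U$ is dropped, if $x(\tau)=-\varepsilon$ is required, or both. Moreover, every input whose trajectory from $x_0$ has $x(\tau)=-\varepsilon$ satisfies
\begin{equation}\label{eq:dist}
  J_\tau(u)-V_\tau=\min_{m\ge0}\ \tfrac12\int_0^\tau\bigl(u-k_m(x)\bigr)^2\,\dd t .
\end{equation}
\end{theorem}

\begin{pf}
Let $m\ge0$. Since $k_m^2+2fk_m=m^2$ and $\dot x=f+u$, along any trajectory we have, almost everywhere,
\[
  \tfrac12u^2=\tfrac12\bigl(u-k_m(x)\bigr)^2+k_m(x)\,\dot x-\tfrac12m^2 .
\]
The term $k_m(x)\dot x$ is the time derivative of a primitive of $k_m$ evaluated at $x(t)$. Integrating, and using $k_m\le0$, gives
\begin{equation}\label{eq:square}
  \begin{aligned}
  J_\tau(u)=C_m&+\int_{x(\tau)}^{-\varepsilon}|k_m(z)|\,\dd z\\
               &+\tfrac12\int_0^\tau\bigl(u-k_m(x)\bigr)^2\,\dd t ,
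  \end{aligned}
\end{equation}
where $C_m:=\int_K|k_m|-\tfrac12m^2\tau$ does not depend on $u$.

Hence every input with $x(\tau)\le-\varepsilon$ costs at least $C_m$, for every $m\ge0$. For $m=m_\tau$, equality forces $u=k_{m_\tau}(x)$ almost everywhere, so only the closed loop of $k_{m_\tau}$ can attain it. That closed loop stays in $K\subset U$ and ends at $x(\tau)=-\varepsilon$. It is therefore admissible in each version of the problem, and it makes both integrals in \eqref{eq:square} vanish. So it is the unique minimizer, and $V_\tau=C_{m_\tau}=\max_{m\ge0}C_m$.

Finally, if $x(\tau)=-\varepsilon$, the last term of \eqref{eq:square} equals $J_\tau(u)-C_m$. Minimizing over $m$ gives \eqref{eq:dist}.
\end{pf}

Because \eqref{eq:dist} is a minimum, any trial value of $m$ bounds the excess energy from above. Neither $V_\tau$ nor $m_\tau$ has to be computed.

\section{The layered controller}\label{sec:layered}

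\subsection{Translation and decision}

We recall the construction of~\cite{oliveira}. The substitutions $u=a(x)\,d$ and $\dd s=a(x)\,\dd t$ turn \eqref{eq:plant} into a linear model that does not involve $f$. For a horizon $S>0$, the decision stage solves
\begin{equation}\label{eq:virtual}
  \begin{gathered}
  \min_{d}\ \tfrac12\int_0^S d(s)^2\,\dd s\quad\text{subject to}\\
  y'=y+d,\qquad y(0)=x_0,\qquad y(S)=-\varepsilon ,
  \end{gathered}
\end{equation}
where the prime denotes $\dd/\dd s$.

Apply Lemma~\ref{lem:time} and Theorem~\ref{thm:square} to the drift $y\mapsto y$. They show that the unique solution $d^\star_S$ of \eqref{eq:virtual} is generated by the feedback
\begin{equation}\label{eq:delta}
  \delta_n(y):=-y-\sqrt{y^2+n^2},
\end{equation}
where $n=n_S>0$ is continuous and strictly decreasing in $S$, and
\begin{equation}\label{eq:n}
  S=\int_K\frac{\dd y}{\sqrt{y^2+n^2}},\qquad n\le\frac LS .
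\end{equation}
The optimal trajectory $y_S$ decreases strictly from $x_0$ to $-\varepsilon$.\footnote{This is the open-loop decision written in~\cite{oliveira}. With $r=\sqrt{y^2+n^2}$ we have $y'=-r$ and $r'=-y$, so $d=-y-r$ obeys $d'=-d$. Thus $d^\star_S(s)=-Be^{-s}$ and $y_S(s)=x_0e^s-B\sinh s$, and the endpoint gives $B=(\varepsilon+x_0e^S)/\sinh S$. We do not need this formula.}

The \emph{layered loop} applies this decision to the plant,
\begin{equation}\label{eq:loop}
  \dot x=f(x)+a(x)\,d^\star_S(s),\qquad \dot s=a(x),
\end{equation}
starting from $(x,s)=(x_0,0)$ and running until $s=S$. Write $\xts$ for its trajectory, $\uts:=a(\xts)\,d^\star_S(s)$ for its input, and $\tau_S$ for the first time at which $\xts=-\varepsilon$. Its \emph{excess energy} is
\[
  G_S:=J_{\tau_S}(\uts)-V_{\tau_S}.
\]

\subsection{Comparing the two approaches}

The next two theorems contain Theorems~4 and~5 of~\cite{oliveira}, respectively.

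\begin{theorem}[Finite horizons]\label{thm:finite}
Under the assumptions of Section~\ref{sec:framework}, the following hold.
\begin{enumerate}
  \item For each $S>0$, the loop \eqref{eq:loop} has a unique solution, $\tau_S$ is finite, and $\uts$ is feasible for the horizon $\tau_S$.
  \item The input $\uts$ is optimal for that horizon if and only if $a(\xts(t))$ is constant on $[0,\tau_S]$, that is, $a$ is constant on $K$.
  \item The map $S\mapsto\tau_S$ is an increasing bijection of $(0,\infty)$ onto itself, and $a_-\tau_S\le S\le a_+\tau_S$. In particular, $S\to\infty$ if and only if $\tau_S\to\infty$.
\end{enumerate}
\end{theorem}

\begin{pf}
\emph{Proof of 1) and 3).} While $x\in U$ we have $\dot s\ge a_->0$, so \eqref{eq:loop} is equivalent to
\[
  \dd x/\dd s=x+d^\star_S(s),\qquad \dd t/\dd s=1/a(x).
\]
The first equation is linear. Its unique solution is $y_S$, which stays in $K\subset U$ and first reaches $-\varepsilon$ at $s=S$. The second equation then determines $t$ by integration, and
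\[
  \tau_S=\int_0^S\frac{\dd s}{a(y_S(s))}
        =\int_K\frac{\dd x}{a(x)\sqrt{x^2+n_S^2}} .
\]
Since $\uts$ is continuous, 1) follows. The first integral lies in $[S/a_+,S/a_-]$, and the second is continuous and strictly increasing in $S$. This proves 3).

\emph{Proof of 2).} Write $x=\xts(t)$ and $n=n_S$. Multiplying \eqref{eq:delta} by $a(x)>0$ gives
\[
  \uts=-f(x)-\sqrt{f(x)^2+n^2a(x)^2}=k_{na(x)}(x),
\]
so \eqref{eq:dist} becomes
\begin{equation}\label{eq:gap}
  G_S=\min_{m\ge0}\ \tfrac12\int_0^{\tau_S}\bigl(k_{na(x)}(x)-k_m(x)\bigr)^2\,\dd t .
\end{equation}
The integrand is continuous in $t$, and $k_m(x)$ is strictly decreasing in $m$. Hence $G_S=0$ if and only if, for some $m\ge0$, we have $na(x)=m$ along the whole trajectory. Since $n>0$, this is 2).
\end{pf}

\begin{theorem}[The asymptotic limit]\label{thm:limit}
Under the assumptions of Section~\ref{sec:framework}, as $S\to\infty$ we have $\tau_S\to\infty$ and
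\begin{equation}\label{eq:main}
  0\le J_{\tau_S}(\uts)-V_{\tau_S}\le\frac{a_+L^2}{2S}\longrightarrow0 .
\end{equation}
The decision feedback $\delta_{n_S}$ converges uniformly to $d^\star(x):=-2\relu{x}$ as $S\to\infty$. The optimal feedback $k_{m_\tau}$ converges uniformly to $k_0$ as $\tau\to\infty$. The two limits are related by
\begin{equation}\label{eq:compose}
  a(x)\,d^\star(x)=k_0(x),\qquad x\in\overline U .
\end{equation}
\end{theorem}

\begin{pf}
Theorem~\ref{thm:finite} gives $\tau_S\to\infty$. Take $m=0$ in \eqref{eq:gap}. By \eqref{eq:close}, $\dd s=a\,\dd t$ and \eqref{eq:n},
\[
  0\le G_S\le\tfrac12\int_0^{\tau_S}n^2a^2\,\dd t
  \le\tfrac12a_+n^2S\le\frac{a_+L^2}{2S}.
\]
Next, \eqref{eq:close} gives $|k_{m_\tau}-k_0|\le L/\tau$ for the plant and $|\delta_{n_S}-d^\star|\le L/S$ for the model, both on all of $\Real$. Finally, $a(x)\relu{x}=\relu{f(x)}$ wherever $a(x)>0$, which is \eqref{eq:compose}.
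\end{pf}

This completes the proof of the main result of~\cite{oliveira}, where $k_0$ is the asymptotic reaching law $u_0$. The mechanism is that the layered input is within $O(1/S)$ of $k_0$, the error is charged quadratically, and it lasts for a time $O(S)$.

The limiting value was not needed, but it is also immediate. By \eqref{eq:close}, $C_m\le C_0+Lm-\tfrac12m^2\tau$. Since $V_\tau=\max_mC_m$ and $C_0=2\int_0^{x_0}f$,
\[
  0\le V_\tau-2\int_0^{x_0}f(x)\,\dd x\le\frac{L^2}{2\tau}.
\]

\subsection{The rate of convergence}

The trial value $m=0$ is the simplest one. A long crossing spends most of its time near the barrier, where $a$ is close to $\lambda$, which suggests trying $m=n\lambda$ instead. This improves on the estimate $G_S\le a_+n_S^2/2$ in the proof of~\cite[Thm.~5]{oliveira}, whose right-hand side is of order $e^{-S}$.

\begin{corollary}[Sharper rates]\label{cor:rate}
With $f$, $x_0$ and $\varepsilon$ fixed as in Section~\ref{sec:framework}, $G_S=o(e^{-S})$ as $S\to\infty$. If $f'$ is Lipschitz on $K$, then $G_S=O(Se^{-2S})$.
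\end{corollary}

\begin{pf}
By \eqref{eq:n}, $S=\arsinh(x_0/n)+\arsinh(\varepsilon/n)$. Since $\arsinh z\ge\log(2z)$ for $z>0$, it follows that $n^2\le4x_0\varepsilon e^{-S}$.

Put $r:=\sqrt{x^2+n^2}$, so that $\sqrt{f^2+n^2a^2}=ar$ on $K$. Rationalizing the difference of square roots gives
\[
  |k_{na(x)}(x)-k_{n\lambda}(x)|\le\frac{n^2\,|a^2-\lambda^2|}{ar}.
\]
Take $m=n\lambda$ in \eqref{eq:gap} and change variables using $\dot x=-ar$. With $h:=(a^2-\lambda^2)^2/a^3$,
\[
  G_S\le\frac{n^4}{2}\int_K\frac{h(x)}{r^3}\,\dd x
  =\frac{n^2}{2}\int_{-\varepsilon/n}^{x_0/n}\frac{h(nz)\,\dd z}{(1+z^2)^{3/2}} .
\]
The function $h$ is continuous on $K$ and $h(0)=0$. The last integral therefore tends to zero by dominated convergence, and $G_S=o(n^2)$.

If $f'$ is Lipschitz on $K$, then so is $a(x)=\int_0^1f'(\theta x)\,\dd\theta$. Hence $h\le cx^2\le cr^2$ on $K$, with $c$ independent of $S$. The first integral is then at most $cS$ by \eqref{eq:n}, and $G_S\le cn^4S/2$.
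\end{pf}

\section{Conclusions and future work}\label{sec:concl}

For scalar barrier crossing, the comparison between layered and optimal control reduces to the identity \eqref{eq:square}. Applied to the linear model, it gives the decision law. Applied to the plant, it gives the optimal law and the formula \eqref{eq:gap}, which measures how far the parameter $n_Sa(x)$ is from a constant. The finite-horizon criterion is the equality case of that formula, and asymptotic optimality follows from the trial value $m=0$.

Two questions are not addressed here. The rates in Corollary~\ref{cor:rate} are upper bounds, and we have not proved matching lower bounds. The argument also uses the dimension, since on the line every continuous feedback has a primitive. In higher dimensions one would need a suitable family of solutions of $|\nabla W|^2-2f\cdot\nabla W=m^2$, and the question raised in~\cite{oliveira} about the loss of the layered controller in that setting is left open.

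\begin{thebibliography}{9}

\bibitem{oliveira}
A.~Castello B.~de Oliveira.
Translate, then decide: asymptotic optimality of latent-space control in bistable systems.
arXiv preprint, November 2026.

\bibitem{behera}
Behera et al.
Paper on minimum-energy transfer across unstable equilibria, 2026.
Cited as described in~\cite{oliveira}; not consulted directly.

\bibitem{fw}
M.~I. Freidlin and A.~D. Wentzell.
\emph{Random Perturbations of Dynamical Systems}.
Springer, 3rd edition, 2012.

\bibitem{helein}
F.~H\'elein.
Isoperimetric inequalities and calibrations.
arXiv:1805.10217.

\bibitem{sagodi}
\'A.~S\'agodi, J.~L. Pughe-Sanford, X.~Ding, and D.~B. Chklovskii.
Data-enabled local reach-avoid control near saddle equilibria with a neuronal interpretation.
arXiv:2612.29830, 2026.

\bibitem{sampei}
M.~Sampei and K.~Furuta.
On time scaling for nonlinear systems: application to linearization.
\emph{IEEE Transactions on Automatic Control}, 31(5):459--462, 1986.

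\bibitem{soskin}
S.~M. Soskin.
Most probable transition path in an overdamped system for a finite transition time.
arXiv:cond-mat/0604637, 2006.

\bibitem{wang}
X.-J. Wang.
Probabilistic decision making by slow reverberation in cortical circuits.
\emph{Neuron}, 36(5):955--968, 2002.

\end{thebibliography}

\end{document}
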